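\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}

\title{Nested Compressive Mechanism: Near-Optimal Differential Privacy\\
for Every Query, Every Class and Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing arguments are the standard source of lower bounds for pure differential
privacy. They are known to be nearly tight for linear queries with Euclidean error.
For nonlinear queries, or when accuracy is needed only on a given class of databases,
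general-purpose mechanisms can lose a factor equal to the dimension $d$ of the answer.

This paper reduces that loss to a polynomial in $\log d$, for every query with values
in $\R^d$, every class of databases and every norm. The \emph{nested compressive
mechanism} spends $O(\log^2 d)$ times the privacy budget and comes within
$O(\log^4 d)$ of the packing bound. For Euclidean error the two factors are
$O(\log d)$ and $O(\log^2 d)$. Some logarithmic loss is unavoidable. Up to these
factors, this answers the question of Li, Zhang, Winslett and Yang on the optimal
error of the identity query over an arbitrary class. As an extension, a single
mechanism meets the local packing bound at all databases simultaneously. The
mechanisms are not computationally efficient.
\end{abstract}

\section{Introduction}

{\small\it Everyone has the right to the protection of personal data concerning him or
her.}
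\begin{flushright}\small Charter of Fundamental Rights of the European Union
\end{flushright}

A curator who publishes statistics under differential privacy \cite{DMNS} usually
knows something about the data in advance. A histogram may be sparse in a wavelet
basis, or a table may have low rank. Privacy has to hold for all inputs, but accuracy
matters only on the class $X$ of plausible ones.

Li, Zhang, Winslett and Yang \cite{LZWY} showed how much this can help. Their
compressive mechanism takes a few random linear measurements of a database in $\R^n$,
perturbs them and decodes. On databases with a sparse representation, its Euclidean
error is $O(\log(n)/\epsilon)$ in place of $\sqrt n/\epsilon$. They call a mechanism
with this guarantee \emph{universal} for the class. They conjectured that the error
cannot be improved, and asked for the correct lower bound when $X$ is a general subset
of $\R^n$.

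There is one obvious obstruction. If a small neighborhood of some database contains
too many members of $X$ with very different answers, then no private mechanism can be
accurate on all of them. This is the \emph{packing argument} \cite{HT,BKN}. Hardt and
Talwar \cite{HT} and Bhaskara et al.\ \cite{BDKT} proved that it is essentially the
only obstruction when the query is linear, $X=\R^n$ and the error is Euclidean. Their
mechanisms rely on the fact that all neighborhoods then have the same shape, a convex
body known in advance. In general the shape varies from one database to another, and
is itself private.

We prove that packing is essentially the only obstruction in general. Let
$Q:X\to\R^d$ be any map, and measure error in any norm. Write $\opt_\epsilon$ for the
best error of an $\epsilon$-differentially private mechanism and $\pk_\epsilon$ for
the packing bound, both defined in Section~\ref{sec:def}. For $\epsilon\le1$,
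$d\ge2$ and an absolute constant $C$,
\[
 \opt_\epsilon\ \ge\ \tfrac12\,\pk_\epsilon
 \qquad\text{and}\qquad
 \opt_{C\epsilon\log^2 d}\ \le\ C\log^4 d\cdot \pk_\epsilon .
\]
The first inequality is standard, and the second is our main result. It assumes no
linearity, continuity, convexity or boundedness, and its factors do not depend on the
size of the database. Thus the optimal private error can be found, up to logarithms,
by estimating packing numbers.

The mechanism publishes a sequence of synopses of doubling size. Each one restricts
the class of candidate databases, so that the answer is nearly constant on twice as
large a neighborhood as before. The main difficulty is to construct these synopses.
Random linear measurements fail, because a small perturbation in a high-dimensional
space can fool any short list of them. We replace them by \emph{nonlinear} random
measurements, obtained by smoothing a Gaussian field at $O(\log d)$ scales.

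Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} collects standard
tools. Section~\ref{sec:def} defines the problem and the packing bound.
Section~\ref{sec:ncm} treats Euclidean error. Section~\ref{sec:norm} treats all norms
and individual databases. Section~\ref{sec:app} gives applications, and
Section~\ref{sec:end} lists what remains open. Proofs are in the appendix.

\section{Related Work}\label{sec:rel}

\subsection{Differential Privacy}

Packing lower bounds appear in \cite{HT,BKN,De}. For linear queries with Euclidean
error, \cite{HT} gives an $O(\log^{3/2}d)$-approximation using the hyperplane
conjecture, and \cite{BDKT} gives a polylogarithmic approximation without it. Later
work treats databases of bounded size \cite{NTZ,BBNS}, and \cite{Fitz} attains the
conjectured worst-case rate for statistical queries. These upper bounds concern linear
queries.

For arbitrary queries, the standard tool is the inverse sensitivity mechanism, an
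instance of the exponential mechanism \cite{MT} analyzed by Asi and Duchi \cite{AD}.
It underlies the reductions from robustness to privacy in \cite{AUZ,HKMN}. Its error
is the variation of $Q$ over a ball of radius about $d/\epsilon$, so it is nearly
optimal in low dimension and loses a factor $d$ in general. Borgs et al.\ \cite{BCSZ}
show that a mechanism which is private on $X$ extends to all inputs at twice the
budget.

The closest work in spirit is by Boedihardjo, Strohmer and Vershynin \cite{BSV}. They
pose the problem of characterizing optimal accuracy by metric geometry, and introduce
an \emph{entropic scale} that is a close relative of our packing bound. Their matching
upper bounds need special structure, such as the same metric for privacy and for
error. We allow any metric for privacy and any norm for error, at the price of
polylogarithmic factors.

\subsection{Compressive Sensing}

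A few random linear measurements separate all pairs of points in a set of low
complexity \cite{BDDW}. This is the property used in \cite{LZWY}. It fails for sets
that are only close in $\ell_2$ to a set of low complexity \cite{CDD}, and a packing
bound tells us no more than that.

Our remedy borrows several ideas. A short synopsis that identifies a point among its
neighbors is the binning of Wyner and Ziv \cite{WZ}. Obtaining an independent set from
large values of a Gaussian projection goes back to Karger, Motwani and Sudan
\cite{KMS}. Averaging over growing neighborhoods is a form of region growing
\cite{LR}. The passage to general norms uses the proximal map of Moreau
\cite{Moreau}, which generalizes soft thresholding.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Databases are vectors in $\R^n$ and answers are vectors in $\R^d$. We write
$\|\cdot\|$ for the norm on $\R^d$ in which error is measured, and $|\cdot|$ for the
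Euclidean norm. Throughout,
\[
 L=\lceil\log_2(2d)\rceil,\qquad \rho(x,z)=\epsilon\|x-z\|_1,\qquad
 B(x,r)=\{z\in X:\rho(x,z)\le r\}.
\]
The distance $\rho(x,Y)$ to a set $Y$ is the infimum over $Y$, and is $\infty$ if $Y$
is empty. $\KL$ is the Kullback--Leibler divergence in natural units. All constants
hidden by $O(\cdot)$ are absolute, and we do not optimize them.

\subsection{Gaussian Measurements}

We use four standard facts; see \cite{BLM,Ver}.

\begin{lemma}\label{lem:gauss}
Let $g$ and $g'$ be standard Gaussian vectors in finite-dimensional spaces.
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_N$ are $1$-Lipschitz functions of $g$, then
$\E\max_i Z_i\le\max_i\E Z_i+\sqrt{2\ln N}$.
\item[(b)] (Sudakov--Fernique) If finitely many vectors satisfy
$|u_i-u_j|\le|v_i-v_j|$ for all $i,j$, then
$\E\max_i\langle g,u_i\rangle\le\E\max_i\langle g',v_i\rangle$.
\item[(c)] For a Borel set $A$ and a vector $v$,
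$\Pr(g\in A+v)\ge\Pr(g\in A)^2e^{-|v|^2}$.
\item[(d)] For $v_1,\dots,v_N\in\R^d$ and $c>0$ there are unit vectors
$u_1,\dots,u_N\in\R^N$ with $\langle u_i,u_j\rangle=e^{-c|v_i-v_j|^2}$.
\end{enumerate}
\end{lemma}

Part (a) follows from Gaussian concentration. Part (c) is the Cauchy--Schwarz
inequality applied to
$\Pr(g\in A)=\E[\mathbf 1_{A+v}(g)e^{\langle g,v\rangle-|v|^2/2}]$. Part (d) says that
the Gaussian kernel is positive semidefinite.

\subsection{Differential Privacy}

A mechanism is a Markov kernel defined on all of $\R^n$.

\begin{definition}
A mechanism $\M$ is \emph{$\epsilon$-differentially private} \cite{DMNS} if
$\Pr(\M(x)\in A)\le e^\epsilon\Pr(\M(z)\in A)$ for all events $A$ whenever
$\|x-z\|_1\le1$. We call it \emph{$a$-stable} if
$\Pr(\M(x)\in A)\le e^{a\rho(x,z)}\Pr(\M(z)\in A)$ for all $A$ and all $x,z\in\R^n$.
\end{definition}

An $a$-stable mechanism is $a\epsilon$-differentially private. Stability parameters
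add under adaptive composition. Post-processing and data-independent randomness cost
nothing.

\emph{Exponential mechanism:} Let $s_1,\dots,s_N$ be scores on $\R^n$, each either
$1$-Lipschitz for $\rho$ or identically $\infty$, and not all infinite. The
exponential mechanism \emph{at rate $a$} returns $i$ with probability proportional to
$e^{-as_i(x)}$.

\begin{lemma}[\cite{MT}]\label{lem:em}
This mechanism is $2a$-stable. The index $i$ that it returns satisfies
$s_i(x)\ge\min_k s_k(x)+t$ with probability at most $Ne^{-at}$.
\end{lemma}

The next lemma lets us work with finite classes.

\begin{lemma}\label{lem:compact}
Let each $x$ in a set $Z\subseteq\R^n$ be assigned a compact set $E_x\subseteq\R^d$.
Suppose that for every finite $Z'\subseteq Z$ some $a$-stable mechanism satisfies
$\Pr(\M(x)\in E_x)\ge0.99$ for all $x\in Z'$. Then some $a$-stable mechanism satisfies
this for all $x\in Z$.
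\end{lemma}
\begin{proof}See Appendix~\ref{app:compact}.\end{proof}

\section{Problem Definition}\label{sec:def}

A \emph{problem} consists of a nonempty class $X\subseteq\R^n$, an arbitrary map
$Q:X\to\R^d$ and a norm $\|\cdot\|$. The \emph{identity query} is the case $d=n$,
$Q(x)=x$. A mechanism has \emph{error at most $\alpha$ at $x$} if
$\|\M(x)-Q(x)\|\le\alpha$ with probability at least $0.99$. Let $\opt_\epsilon$ be the
infimum of the $\alpha$ for which some $\epsilon$-differentially private mechanism has
error at most $\alpha$ at every $x\in X$.

\begin{definition}
Let $P(x,r,\alpha)$ be the largest size of a subset of $B(x,r)$ whose answers are
pairwise more than $\alpha$ apart. A database $x\in X$ is \emph{$\alpha$-tame} if
\[
 P(x,1,\alpha)=1\qquad\text{and}\qquad P(x,r,\alpha)\le e^{2r}
 \quad\text{for all integers }r\ge1 .
\]
The \emph{local packing bound} $\pk_\epsilon(x)$ is the infimum of the $\alpha>0$ for
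which $x$ is $\alpha$-tame. The \emph{packing bound} is
$\pk_\epsilon=\sup_{x\in X}\pk_\epsilon(x)$.
\end{definition}

Tameness is preserved when $\alpha$ grows or $X$ shrinks. Taking a maximal packing
gives the form in which we use it:
\begin{quote}
(C)\quad If $x$ is $\alpha$-tame and $r\ge1$ is an integer, there are at most $e^{2r}$
\emph{centers} $c\in B(x,r)$ such that every $z\in B(x,r)$ has
$\|Q(z)-Q(c)\|\le\alpha$ for some center $c$.
\end{quote}

We state the packing argument under a hypothesis weaker than privacy, for later use.

\begin{lemma}\label{lem:lower}
Suppose that
\begin{equation}\label{eq:kl}
 \KL(\M(z)\,\|\,\M(w))\le\rho(z,w)+1\qquad\text{for all }z,w\in X,
\end{equation}
and that $\M$ has error at most $\alpha$ throughout $B(x,r)$, where $x\in X$ and
$r\ge1$ is an integer. Then $P(x,1,2\alpha)=1$ and $P(x,r,2\alpha)\le e^{2r}$. For
$\epsilon\le1$, every $\epsilon$-differentially private mechanism satisfies
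\eqref{eq:kl}, and hence $\opt_\epsilon\ge\pk_\epsilon/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Our task is to prove a converse. Table~\ref{tab} compares the result with earlier
general guarantees.

\begin{table}[h]
\centering
\caption{Losses relative to the best $\epsilon$-differentially private mechanism. The
second row also has a small additive error, and hides a logarithm of the range.}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\hline\hline
Mechanism & Queries & Norm & Budget factor & Error factor\\
\hline
\cite{HT,BDKT} & linear, $X=\R^n$ & $\ell_2$ & $1$ & $\mathrm{polylog}(d)$\\
\cite{AD,AUZ} & bounded range & any & $\tilde O(d)$ & $O(1)$\\
Theorem~\ref{thm:l2} & any & $\ell_2$ & $O(\log d)$ & $O(\log^2d)$\\
Theorem~\ref{thm:norm} & any & any & $O(\log^2d)$ & $O(\log^4d)$\\
\hline
\end{tabular}
\end{table}

\section{Nested Compressive Mechanism}\label{sec:ncm}

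\subsection{Mechanism Design}

Assume for now that $X$ is finite and that all its members are $\alpha$-tame, where
$\alpha>0$. The mechanism releases, in Euclidean norm, any vector that varies slowly
with the answer.

\begin{definition}
For $\theta>0$, a map $F:X\to\R^d$ is a \emph{$\theta$-feature} if
$|F(z)-F(w)|\le\theta$ whenever $\|Q(z)-Q(w)\|\le32L\alpha$. Two databases $z,w\in X$
\emph{conflict at radius $r$} if $\rho(z,w)\le r$ and $|F(z)-F(w)|>4\theta$.
\end{definition}

The \emph{sampling process}, Algorithm~\ref{alg:sample}, does not look at the private
input. It starts from a Gaussian measurement $\phi_L$ of every database in $X$ and
smooths it, from a large scale down to the scale $r$. It then keeps the databases
whose measurement exceeds that of every conflicting database. We will show that each
database is kept with probability $e^{-O(r)}$, whatever the dimension. So $e^{O(r)}$
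independent samples are likely to cover a given database, and the index of a sample
that contains it is a synopsis of $O(r)$ bits.

\begin{algorithm}[h]
\caption{Sampling Process}\label{alg:sample}
{\bf Input}: a $\theta$-feature $F$ and an integer $r\ge1$.\\
{\bf Output}: a set $I\subseteq X$.
\begin{algorithmic}[1]
\STATE For $0\le j\le L$ put $r_j=64^jr$. Write $z\sim_jw$ if $\rho(z,w)\le2r_j$ and
$\|Q(z)-Q(w)\|\le\alpha$.
\STATE Fix unit vectors $(u_z)_{z\in X}$ with
$\langle u_z,u_w\rangle=\exp(-|F(z)-F(w)|^2/(8\theta^2))$.
\STATE Draw a standard Gaussian vector $g$ and put $\phi_L(z)=\langle g,u_z\rangle$.
\FOR{$j=L,L-1,\dots,1$}
\STATE Let $m_k(z)$ be the maximum of $\phi_j$ over the databases reachable from $z$
in at most $k$ steps of $\sim_{j-1}$.
\STATE Put $\psi(z)=\frac1{32}\sum_{k=0}^{31}m_k(z)$ and
$\phi_{j-1}(z)=\psi(z)-\E\psi(z)$, with the expectation over $g$.
\ENDFOR
\STATE Output $I=\{z:\phi_0(z)>\phi_0(w)$ for every $w$ that conflicts with $z$ at
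radius $r\}$.
\end{algorithmic}
\end{algorithm}

The nested compressive mechanism (NCM) is Algorithm~\ref{alg:ncm}. Stage $j$ publishes
a synopsis of $O(2^j)$ bits. Privacy forces this to be the synopsis of a database at
distance up to $2^j$ from the input. This does little harm, because the previous stage
has already made $F$ nearly constant at that distance.

\begin{algorithm}[h]
\caption{Nested Compressive Mechanism (NCM)}\label{alg:ncm}
{\bf Input}: a private $x\in\R^n$; a public $\theta$-feature $F$ and a parameter
$b\ge1$.\\
{\bf Output}: $y\in\R^d$.
\begin{algorithmic}[1]
\STATE Put $X_{-1}=X$, $N_j=\lceil e^{1201\cdot2^j+b}\rceil$ and $a_j=2406+4b/2^j$.
\FOR{$j=0,1,\dots,L$}
\STATE Draw $I_1,\dots,I_{N_j}$ independently by Algorithm~\ref{alg:sample} with
$r=2^{j+2}$. If none of them meets $X_{j-1}$, output $0$ and stop.
\STATE Choose $i$ by the exponential mechanism at rate $a_j$ with scores
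$\rho(x,X_{j-1}\cap I_i)$. Put $X_j=X_{j-1}\cap I_i$.
\ENDFOR
\STATE Let $Y$ be a maximal subset of $F(X)$ with pairwise Euclidean distances above
$\theta$. Fix $q:X\to Y$ with $|q(z)-F(z)|\le\theta$.
\STATE Output $y\in Y$ chosen by the exponential mechanism at rate $a_L$ with scores
$\rho(x,X_L\cap q^{-1}(y))$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The first lemma is the heart of the paper. It plays the role that the restricted
isometry property plays in compressive sensing.

\begin{lemma}\label{lem:sample}
No two members of the output $I$ of Algorithm~\ref{alg:sample} conflict at radius $r$.
Every $z\in X$ satisfies $\Pr(z\in I)\ge e^{-300r}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sample}.\end{proof}

The second gives privacy and utility.

\begin{lemma}\label{lem:ncm}
NCM is $O(L+b)$-stable. If $x_0\in X$ and $\rho(x,x_0)\le1/4$, then its output on $x$
satisfies $|y-F(x_0)|\le10L\theta$ with probability at least $1-2e^{-b}$.
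\end{lemma}
\begin{proof}See Appendix~\ref{app:ncm}.\end{proof}

We now drop the assumption that $X$ is finite.

\begin{theorem}\label{thm:l2}
There is an absolute constant $C$ such that every problem with Euclidean error
satisfies $\opt_{CL\epsilon}\le320L^2\,\pk_\epsilon$ for all $\epsilon>0$.
\end{theorem}
\begin{proof}
Let $\alpha>\pk_\epsilon$. On any finite subclass, all databases are $\alpha$-tame and
$Q$ is a $\theta$-feature with $\theta=32L\alpha$. Apply Lemma~\ref{lem:ncm} with
$b=6$ and $x_0=x$, and then Lemma~\ref{lem:compact}.
\end{proof}

\subsection{Discussion}

The upper bounds in this paper use only the fact that $\rho$ is a metric, and the
lower bound uses only group privacy. The results therefore hold for other notions of
neighboring databases as well. These include replacing a record, removing a user and
removing a vertex of a graph. One takes $\rho$ to be $\epsilon$ times the number of
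such changes.

The packing bound is not tight up to a constant, even for linear queries.

\begin{lemma}\label{lem:gap}
For every $d\ge56$ there is a linear query on $X=\R^{2^d}$, with values in $\R^d$ and
error in $\ell_\infty$, such that $\pk_\epsilon\le4/\epsilon$ and
$\opt_\epsilon\ge\ln(d)/(9\epsilon)$ for all $\epsilon\le1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

So in any converse to Lemma~\ref{lem:lower} that covers all norms, the budget factor
times the error factor is $\Omega(\log d)$.

\section{Arbitrary Norms}\label{sec:norm}

\subsection{Mechanism Design}

Again let $X$ be finite, with all members $\alpha$-tame. By John's theorem
\cite{John}, we may choose coordinates in $\R^d$ so that
\[
 |v|\le\|v\|\le\sqrt d\,|v|\qquad\text{for all }v .
\]
A single call to NCM would then lose a factor $\sqrt d$. To avoid this,
Algorithm~\ref{alg:norm} splits the error of its current estimate into two parts. One
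is bounded in $\|\cdot\|$ and the other in $|\cdot|$. Each round halves the bound on
the second part and adds a fixed amount to the bound on the first.

\begin{algorithm}[h]
\caption{NCM for an Arbitrary Norm}\label{alg:norm}
{\bf Input}: a private $x\in\R^n$.\\
{\bf Output}: $y_L\in\R^d$.
\begin{algorithmic}[1]
\STATE Put $\kappa=12800L^3\alpha$, $R_i=320L^2\alpha/2^i$ and $b=\ln(400(L+1))$.
\STATE Let $y_0$ be the output of NCM with $F=Q$ and $\theta=32L\alpha$.
\FOR{$i=0,1,\dots,L-1$}
\STATE For $z\in X$ let $F_i(z)$ be the unique minimizer over $v\in\R^d$ of
\[
 \Phi_z(v)=\frac{|v-y_i|^2}{R_i^2}+\frac{\max\{\|Q(z)-v\|-i\kappa,\,0\}}{\kappa}.
\]
\STATE Let $y_{i+1}$ be the output of NCM with $F=F_i$ and $\theta=R_i/(20L)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:norm}
Algorithm~\ref{alg:norm} is $O(L^2)$-stable. If $x_0\in X$ and $\rho(x,x_0)\le1/4$,
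then $\|y_L-Q(x_0)\|\le13000L^4\alpha$ with probability at least $0.995$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

Apply this with $x_0=x$ and any $\alpha>\pk_\epsilon$ to the finite subclasses of an
arbitrary class. Lemmas~\ref{lem:compact} and~\ref{lem:lower} then give the main
result.

\begin{theorem}\label{thm:norm}
There is an absolute constant $C$ such that for every class $X$, every query
$Q:X\to\R^d$, every norm and every $0<\epsilon\le1$,
\[
 \opt_{CL^2\epsilon}\ \le\ 13000L^4\,\pk_\epsilon\ \le\ 26000L^4\,\opt_\epsilon .
\]
\end{theorem}

This is a statement about the worst database in $X$. By choosing $\alpha$ privately,
one mechanism can adapt to the difficulty of each database.

\begin{theorem}\label{thm:local}
Fix a problem, a number $\alpha_0>0$ and an integer $K\ge0$. There is an
$O(L^2+\log(K+2))\,\epsilon$-differentially private mechanism whose error at every
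$2^K\alpha_0$-tame database $x\in X$ is
\[
 O(L^4)\cdot\max\{\pk_\epsilon(x),\,\alpha_0\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:local} is a form of instance optimality. Suppose that $Q(X)$ lies in
a ball of radius $\Lambda\ge\alpha_0$. Every database is then $2\Lambda$-tame, so
$K=\lceil\log_2(2\Lambda/\alpha_0)\rceil$ covers all of $X$. Comparing volumes gives
$P(x,r,\alpha)\le(1+2\Lambda/\alpha_0)^d\le e^{2r}$ whenever $\alpha\ge\alpha_0$ and
\[
 r\ \ge\ r^*=\lceil d\ln(1+2\Lambda/\alpha_0)\rceil .
\]
Now take any $\epsilon$-differentially private mechanism with $\epsilon\le1$, even one
designed for a particular $x$. Suppose its error is at most $\alpha'$ throughout
$B(x,r^*)$. By Lemma~\ref{lem:lower}, $x$ is $\max\{2\alpha',\alpha_0\}$-tame. Hence
the one mechanism of Theorem~\ref{thm:local} has error
$O(L^4)\max\{\alpha',\alpha_0\}$ at $x$.

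The usual guarantee for the inverse sensitivity mechanism \cite{AD,AUZ} refers to a
ball of the same order of radius. It matches the best \emph{constant} answer on that
ball. Ours matches the best \emph{private mechanism} on that ball, up to the stated
factors.

\section{Applications}\label{sec:app}

In this section $0<\epsilon\le1$.

\subsection{Universal Mechanisms}

Classes defined by sparsity, rank or shape are usually cones, meaning that they are
closed under multiplication by positive numbers. For cones no extra budget is needed.

\begin{corollary}\label{cor:cone}
If $X$ is a cone and $Q(tx)=tQ(x)$ for all $t>0$, then
$\frac12\pk_\epsilon\le\opt_\epsilon\le O(L^6)\,\pk_\epsilon$. For Euclidean error,
$L^6$ can be replaced by $L^3$.
\end{corollary}
\begin{proof}
Scaling gives $\pk_{\epsilon/t}=t\,\pk_\epsilon$. Apply Theorem~\ref{thm:norm} with
budget $\epsilon/(CL^2)$, or Theorem~\ref{thm:l2} with budget $\epsilon/(CL)$. The
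lower bound is Lemma~\ref{lem:lower}.
\end{proof}

In particular, the identity query on a cone can be answered with error
$\mathrm{polylog}(n)/\epsilon$ if and only if its packing bound is
$\mathrm{polylog}(n)/\epsilon$. Two elementary computations show that the lower bound
conjectured in \cite{LZWY} depends on the basis. Both use Euclidean error and
$n\ge8$.

\begin{example}
Let $X$ be the $S$-sparse vectors in the standard basis, and let
$r=\lceil\frac12\ln n\rceil-1$. The $n>e^{2r}$ vectors $(r/\epsilon)e_i$ lie in
$B(0,r)$. So $\pk_\epsilon\ge\sqrt2\,r/\epsilon$, and
$\opt_\epsilon=\Omega(\log(n)/\epsilon)$. This is the familiar histogram lower bound.
\end{example}

\begin{example}
Let $X$ be the $S$-sparse vectors in the cosine basis, whose entries are at most
$\sqrt{2/n}$ in absolute value. A difference $v$ of two members has at most $2S$
nonzero coefficients, so $|v|\le2\sqrt{S/n}\,\|v\|_1$. Thus $B(x,r)$ has Euclidean
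radius at most $hr$, where $h=2\sqrt{S/n}/\epsilon$. Put $s=\lceil S\ln n\rceil$ and
$\alpha=2hs$. For $r\le s$ we get $P(x,r,\alpha)=1$. For $r>s$, comparing volumes in
each of the at most $n^S$ subspaces gives $P(x,r,\alpha)\le n^S(1+r/s)^S\le e^{2r}$.
Hence $\opt_\epsilon=O(S^{3/2}\log^4(n)/(\epsilon\sqrt n))$, which tends to zero for
fixed $S$ and $\epsilon$.
\end{example}

\subsection{Replacing Gaussian Noise}

Condition \eqref{eq:kl} bounds only the \emph{average} privacy loss, and only inside
$X$. It nevertheless implies pure privacy.

\begin{corollary}\label{cor:kl}
If a mechanism satisfies \eqref{eq:kl} and has error at most $\alpha>0$ on $X$, then
some $O(L^2)\epsilon$-differentially private mechanism has error $O(L^4)\alpha$ on
$X$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:lower} gives $\pk_\epsilon\le2\alpha$. Apply Theorem~\ref{thm:norm}.
\end{proof}

\begin{corollary}\label{cor:gauss}
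Suppose that $|Q(z)-Q(w)|^2\le\|z-w\|_1$ on $X$. Then in every norm,
$\opt_\epsilon=O(L^5\,\E\|g\|/\sqrt\epsilon)$, where $g$ is standard Gaussian in
$\R^d$.
\end{corollary}
\begin{proof}
The mechanism $Q(x)+g/\sqrt{2\epsilon}$ satisfies \eqref{eq:kl}. By Markov's
inequality its error is at most $100\,\E\|g\|/\sqrt{2\epsilon}$. Apply
Corollary~\ref{cor:kl} with $\epsilon/(CL^2)$ in place of $\epsilon$.
\end{proof}

\begin{example}
Let $x\ge0$ be a histogram. Let $Q(x)$ minimize $|v|^2+\sum_ix_i\ell_i(v)$ over a
compact convex set, where the losses $\ell_i$ are continuous and convex with values in
$[0,1]$. No bound on their gradients is assumed. The argument for \eqref{eq:prox} in
the appendix shows that Corollary~\ref{cor:gauss} applies. So $Q$ can be released with
error $\mathrm{polylog}(d)/\sqrt\epsilon$ in $\ell_\infty$. If $v$ is an $m\times m$
matrix, it can be released with error $\sqrt{m/\epsilon}\;\mathrm{polylog}(m)$ in the
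spectral norm. The general inverse sensitivity bound gives about $\sqrt{d/\epsilon}$
and $m/\sqrt\epsilon$ in these two cases.
\end{example}

\section{Concluding Remarks}\label{sec:end}

We have shown that local packing numbers determine the error of pure differential
privacy in every norm, up to polylogarithmic factors in the budget and in the error.

Several questions remain. The product of the two factors is $O(\log^6d)$ in
Theorem~\ref{thm:norm}, while Lemma~\ref{lem:gap} forces only $\Omega(\log d)$. What
is the right exponent? Our mechanisms use exponentially many samples and full
knowledge of $X$ and $Q$, and for infinite classes they come from a compactness
argument. For which problems can they be made efficient? Finally, they see the whole
database at once. Is there a similar characterization under continual observation?

{\small
\begin{thebibliography}{99}
\bibitem{AD} H.~Asi and J.~C. Duchi. Near instance-optimality in differential privacy.
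arXiv:2005.10630, 2020.
\bibitem{AUZ} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy and
back. arXiv:2302.01855, 2023.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of
the restricted isometry property for random matrices. \emph{Constr. Approx.}, 2008.
\bibitem{BKN} A.~Beimel, S.~P. Kasiviswanathan, and K.~Nissim. Bounds on the sample
complexity for private learning and private data release. In \emph{TCC}, 2010.
\bibitem{BDKT} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar. Unconditional
differentially private mechanisms for linear queries. In \emph{STOC}, 2012.
\bibitem{BBNS} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke. Towards
instance-optimal private query release. In \emph{SODA}, 2019.
\bibitem{BSV} M.~Boedihardjo, T.~Strohmer, and R.~Vershynin. Metric geometry of the
privacy-utility tradeoff. arXiv:2405.00329, 2024.
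\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can
always be extended. arXiv preprint, 2018.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term
approximation. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{De} A.~De. Lower bounds in differential privacy. In \emph{TCC}, 2012.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{Fitz} J.~Fitzsimons. Pure-DP statistical query release at the conjectured
square-root rate. arXiv:2607.20418, 2026.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In
\emph{STOC}, 2010.
\bibitem{HKMN} S.~B. Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness
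implies privacy in statistical estimation. In \emph{STOC}, 2023.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem{KMS} D.~Karger, R.~Motwani, and M.~Sudan. Approximate graph coloring by
semidefinite programming. \emph{J. ACM}, 1998.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and
their use in designing approximation algorithms. \emph{J. ACM}, 1999.
\bibitem{LZWY} Y.~D. Li, Z.~Zhang, M.~Winslett, and Y.~Yang. Compressive mechanism:
utilizing sparse representation in differential privacy. arXiv:1107.3350, 2011.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In
\emph{FOCS}, 2007.
\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France}, 1965.
\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential
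privacy: the sparse and approximate cases. In \emph{STOC}, 2013.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.
\bibitem{WZ} A.~Wyner and J.~Ziv. The rate-distortion function for source coding with
side information at the decoder. \emph{IEEE Trans. Inform. Theory}, 1976.
\end{thebibliography}}

\appendix

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

Let $\Omega$ be the one-point compactification of $\R^d$. The probability measures on
$\Omega$ form a compact space in the weak topology. By Tychonoff's theorem, so do the
families $(\mu_x)_{x\in\R^n}$ of such measures.

A family is $a$-stable exactly when
$\int h\,d\mu_x\le e^{a\rho(x,z)}\int h\,d\mu_z$ for all $x,z$ and all continuous
$h\ge0$. This is a closed condition. Each condition $\mu_x(E_x)\ge0.99$ is also
closed, because $E_x$ is closed in $\Omega$. By hypothesis these closed sets have the
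finite intersection property, so some family lies in all of them.

Replace the output $\infty$ by $0$. This preserves stability and accuracy. Stability
makes $x\mapsto\mu_x(A)$ continuous for every event $A$, so the family is a Markov
kernel. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

For probability measures $\mu,\nu$ and an event $A$, the data processing inequality
gives
\[
 \KL(\mu\|\nu)\ge\mu(A)\ln\frac1{\nu(A)}-\ln2 .
\]
Let $A_z$ be the closed ball of radius $\alpha$ around $Q(z)$. Two such balls are
disjoint when the answers are more than $2\alpha$ apart.

Suppose $z,w\in B(x,1)$ have disjoint balls. Then $\M(z)\in A_z$ with probability at
least $0.99$, and $\M(w)\in A_z$ with probability at most $0.01$. The divergence is
therefore at least $0.99\ln100-\ln2>3$. This contradicts \eqref{eq:kl}, since
$\rho(z,w)\le2$. So $P(x,1,2\alpha)=1$.

Now let $r\ge2$, and suppose $N$ members of $B(x,r)$ have disjoint balls. One of them,
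$z$, has $\Pr(\M(x)\in A_z)\le1/N$. Hence $0.99\ln N-\ln2\le r+1$, which gives
$\ln N\le2r$.

Finally, if $\M$ is $\epsilon$-differentially private, group privacy bounds the
divergence by $\epsilon\lceil\|z-w\|_1\rceil$. This is at most $\rho(z,w)+1$ when
$\epsilon\le1$. \qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Conflict is symmetric, and two measurements cannot each exceed the other. This proves
the first claim.

For the second, write $\phi_j(z;g)$ when the dependence on $g$ matters, and put
\[
 U_j(z)=\{w\in X:\|Q(w)-Q(z)\|\le32(L-j)\alpha\}.
\]
We prove by downward induction on $j$ that the following hold for all $z\in X$.
\begin{enumerate}
\item[(i)] $\E\phi_j(z)=0$.
\item[(ii)] For all vectors $g$ and $v$,
\[
 \min_{w\in U_j(z)}\langle v,u_w\rangle\ \le\ \phi_j(z;g+v)-\phi_j(z;g)\ \le\
 \max_{w\in U_j(z)}\langle v,u_w\rangle .
\]
\item[(iii)] $\E\max_{w\sim_jz}\phi_j(w)\le2\sqrt{r_j}$.
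\end{enumerate}

\emph{From neighborhoods to balls.} Suppose (ii) and (iii) hold at level $j$. By (ii),
each $\phi_j(w)$ is a $1$-Lipschitz function of $g$, and so is any maximum of them.
Apply (C) to $B(z,r_j)$. Two points of this ball are at distance at most $2r_j$, so
each $w$ in it satisfies $w\sim_jc$ for one of at most $e^{2r_j}$ centers $c$.
Lemma~\ref{lem:gauss}(a), applied to the variables $\max_{w\sim_jc}\phi_j(w)$, gives
\begin{equation}\label{eq:ball}
 \E\max_{w\in B(z,r_j)}\phi_j(w)\ \le\ 2\sqrt{r_j}+\sqrt{4r_j}\ =\ 4\sqrt{r_j}.
\end{equation}

\emph{The case $j=L$.} Properties (i) and (ii) are clear. Since $1-e^{-t}\le t$, we
have $|u_w-u_{w'}|\le|F(w)-F(w')|/(2\theta)$ for all $w,w'$. If $w\sim_Lz$, then
$|F(w)-F(z)|\le\theta$. So Lemma~\ref{lem:gauss}(b), with $g'$ standard Gaussian in
$\R^d$, gives
\[
 \E\max_{w\sim_Lz}\langle g,u_w\rangle\ \le\
 \E\max_{w\sim_Lz}\frac{\langle g',F(w)-F(z)\rangle}{2\theta}\ \le\
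 \frac{\sqrt d}2\ \le\ 2\sqrt{r_L}.
\]

\emph{From $j$ to $j-1$.} Property (i) holds by construction. If $w$ is reachable from
$z$ in at most $31$ steps of $\sim_{j-1}$, then $U_j(w)\subseteq U_{j-1}(z)$. So the
increments of $\phi_j(w)$ obey the bounds that (ii) requires of $\phi_{j-1}(z)$. Such
bounds are preserved by taking maxima, averaging and subtracting constants. This
proves (ii).

Let $w\sim_{j-1}z$. Then $m_k(w)\le m_{k+1}(z)$ for all $k$, so
\[
 \psi(w)\ \le\ \psi(z)+\frac{m_{32}(z)-m_0(z)}{32}.
\]
Thirty-two steps of $\sim_{j-1}$ cover distance at most $64r_{j-1}=r_j$. Hence
\eqref{eq:ball} gives $\E m_{32}(z)\le4\sqrt{r_j}=32\sqrt{r_{j-1}}$. Also
$\E m_0(z)=\E\phi_j(z)=0$. Therefore
\begin{equation}\label{eq:osc}
 \E\max_{w\sim_{j-1}z}\psi(w)\ \le\ \E\psi(z)+\sqrt{r_{j-1}}
 \qquad\text{for all }z\in X.
\end{equation}
The relation $\sim_{j-1}$ is symmetric. So for $w\sim_{j-1}z$, inequality
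\eqref{eq:osc} applied at $w$ gives $\E\psi(w)\ge\E\psi(z)-\sqrt{r_{j-1}}$. Combining
the two bounds,
\[
 \E\max_{w\sim_{j-1}z}\phi_{j-1}(w)\ \le\
 \E\max_{w\sim_{j-1}z}\psi(w)-\min_{w\sim_{j-1}z}\E\psi(w)\ \le\ 2\sqrt{r_{j-1}} .
\]
This is (iii), and the induction is complete.

\emph{The probability of being kept.} Fix $z$. The variable
$\max_{w\in B(z,r)}\phi_0(w)-\phi_0(z)$ is nonnegative, and its mean is at most
$4\sqrt r$ by \eqref{eq:ball} and (i). Let $A$ be the set of $g$ on which it is at
most $8\sqrt r$. By Markov's inequality, $\Pr(g\in A)\ge1/2$.

Put $v=17\sqrt r\,u_z$. Every $w\in U_0(z)$ has $|F(w)-F(z)|\le\theta$, because $F$ is
a $\theta$-feature. Hence $\langle u_z,u_w\rangle\ge e^{-1/8}\ge7/8$. If $z'$
conflicts with $z$, then every $w\in U_0(z')$ has $|F(w)-F(z)|>3\theta$, and hence
$\langle u_z,u_w\rangle\le e^{-9/8}\le3/8$. Such a $z'$ lies in $B(z,r)$. So for
$g\in A$, property (ii) gives
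\[
 \phi_0(z;g+v)-\phi_0(z';g+v)\ \ge\
 -8\sqrt r+17\sqrt r\left(\tfrac78-\tfrac38\right)\ >\ 0 .
\]
Thus $z\in I$ whenever the Gaussian vector lies in $A+v$. By
Lemma~\ref{lem:gauss}(c), this has probability at least
$\frac14e^{-289r}\ge e^{-300r}$. \qed

\section{Proof of Lemma~\ref{lem:ncm}}\label{app:ncm}

\emph{Privacy.} The sampled sets are independent of $x$. Given these sets and the
earlier choices, the stopping rule does not depend on $x$, and every score is the
distance from $x$ to a fixed set. By Lemma~\ref{lem:em} and composition, NCM is stable
with parameter $2\sum_{j=0}^La_j+2a_L=O(L+b)$.

\emph{The stages.} Put $\delta_j=\rho(x,X_j)$, and let $z_j$ be a point of $X_j$
nearest to $x$, with ties broken by a fixed rule. Say that stage $j$ \emph{succeeds}
if it does not stop and $\delta_j\le\delta_{j-1}+2^{j-1}$.

Condition on the earlier stages, which determine $z_{j-1}$. By Lemma~\ref{lem:sample},
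the probability that no set $I_i$ contains $z_{j-1}$ is at most
\[
 \exp\bigl(-N_je^{-1200\cdot2^j}\bigr)\le\exp\bigl(-e^{2^j+b}\bigr)\le e^{-2^j-b}.
\]
If some $I_i$ contains it, the smallest score is $\delta_{j-1}$. By
Lemma~\ref{lem:em}, the stage then fails with probability at most
\[
 N_je^{-a_j2^{j-1}}\le e^{1202\cdot2^j+b}\,e^{-1203\cdot2^j-2b}=e^{-2^j-b}.
\]
So all stages succeed, except with probability at most
$2e^{-b}\sum_{j\ge0}e^{-2^j}\le1.1e^{-b}$.

Assume that they all succeed. Since $\delta_{-1}\le1/4$, we have
$\delta_j\le2^j-1/4$ for $j\ge0$. In particular $\rho(x_0,z_0)\le1$. Tameness of $x_0$
gives $\|Q(z_0)-Q(x_0)\|\le\alpha$, so $|F(z_0)-F(x_0)|\le\theta$.

For $0\le j<L$, both $z_j$ and $z_{j+1}$ lie in $X_j$, and their distance is at most
$3\cdot2^j$. The set $X_j$ has no conflicts at radius $2^{j+2}$, so
$|F(z_j)-F(z_{j+1})|\le4\theta$. Summing,
\begin{equation}\label{eq:chain}
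 |F(z_L)-F(x_0)|\le(4L+1)\theta .
\end{equation}

\emph{The final choice.} Put $R=2^L\ge2d$ and $a=a_L$. The point $q(z_L)$ has score at
most $R$.

Let $k\ge2R$ be an integer. A point of $Y$ with score in $(k,k+1]$ equals $q(z)$ for
some $z\in B(x_0,k+2)$. By (C), it lies within $2\theta$ of $F(c)$ for one of at most
$e^{2k+4}$ centers $c$. Comparing volumes, a Euclidean ball of radius $2\theta$
contains at most $5^d\le e^R$ points of $Y$. Each point with score in $(k,k+1]$ is
chosen with probability at most $e^{-a(k-R)}$. So the chosen score exceeds $2R$ with
probability at most
\[
 \sum_{k\ge2R}e^{2k+4+R-a(k-R)}\ \le\ 2e^{4+(5-a)R}\ \le\ \tfrac12e^{-b}.
\]
Otherwise $y=q(z)$ for some $z\in X_L$ with $\rho(z,z_L)\le3R$. The set $X_L$ has no
conflicts at radius $4R$, so $|y-F(z_L)|\le5\theta$. With \eqref{eq:chain}, the error
is at most $(4L+6)\theta\le10L\theta$. The total failure probability is at most
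$2e^{-b}$. \qed

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

The algorithm makes $L+1$ calls to NCM, with $b=O(L)$. Each feature depends on $x$
only through earlier outputs. So the algorithm is $O(L^2)$-stable.

\emph{The features are valid.} For the first call, this follows from $|v|\le\|v\|$.
Fix a round $i$ and any value of $y_i$. The function $\Phi_z$ is $|v-y_i|^2/R_i^2$
plus a convex function. Hence
\[
 \Phi_z(v)\ge\Phi_z(F_i(z))+|v-F_i(z)|^2/R_i^2\qquad\text{for all }v .
\]
The triangle inequality gives $|\Phi_z(v)-\Phi_w(v)|\le\|Q(z)-Q(w)\|/\kappa$ for all
$v$. Take $v=F_i(w)$ in the displayed inequality, and add the same inequality with $z$
and $w$ exchanged. This yields
\begin{equation}\label{eq:prox}
 |F_i(z)-F_i(w)|^2\le R_i^2\,\|Q(z)-Q(w)\|/\kappa .
\end{equation}
Since $32L\alpha/\kappa=1/(20L)^2$, the map $F_i$ is a $\theta$-feature with
$\theta=R_i/(20L)$.

\emph{Accuracy.} By Lemma~\ref{lem:ncm}, with probability at least
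$1-2(L+1)e^{-b}=0.995$,
\[
 |y_0-Q(x_0)|\le R_0\qquad\text{and}\qquad
 |y_{i+1}-F_i(x_0)|\le R_i/2=R_{i+1}\quad\text{for all }i<L .
\]
On this event, we claim that for each $i\le L$ there is a vector $v_i$ with
\[
 |v_i-y_i|\le R_i\qquad\text{and}\qquad\|Q(x_0)-v_i\|\le i\kappa .
\]
Take $v_0=Q(x_0)$. Given $v_i$, put $v_{i+1}=F_i(x_0)$, which satisfies the first
condition. In round $i$ we have $\Phi_{x_0}(v_{i+1})\le\Phi_{x_0}(v_i)\le1$. This
gives $\|Q(x_0)-v_{i+1}\|\le(i+1)\kappa$ and proves the claim. Finally,
\[
 \|y_L-Q(x_0)\|\le L\kappa+\sqrt d\,R_L\le12800L^4\alpha+160L^2\alpha
 \le13000L^4\alpha .
\]
\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

By Lemma~\ref{lem:compact}, it suffices to achieve the stated error on a finite
nonempty set $Z'$ of $2^K\alpha_0$-tame databases. For $0\le i\le K$, put
$\alpha_i=2^i\alpha_0$. Let $Z_i$ consist of the members of $Z'$ that are
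$\alpha_i$-tame in the full class $X$. These sets increase with $i$, and $Z_K=Z'$. Put
$Z_{-1}=\emptyset$ and define
\[
 s_i(x)=\max\{\rho(x,Z_i),\ \tfrac14-\rho(x,Z_{i-1})\}.
\]
Each score is $1$-Lipschitz or identically $\infty$.

The mechanism chooses $i$ by the exponential mechanism at rate $a=8\ln(200(K+1))$. It
then runs Algorithm~\ref{alg:norm} for the class $Z_i$ with parameter $\alpha_i$. It
is $O(L^2+\log(K+2))$-stable.

Let $x\in Z'$, and let $i^*$ be the least index with $x\in Z_{i^*}$. Then
$\alpha_{i^*}\le\max\{\alpha_0,2\pk_\epsilon(x)\}$. The least $i$ with
$\rho(x,Z_i)\le1/8$ has score at most $1/8$. By Lemma~\ref{lem:em}, the chosen index
$i$ has score below $1/4$, except with probability $(K+1)e^{-a/8}=0.005$.

In that case $\rho(x,Z_{i-1})>0$, so $i\le i^*$. Moreover, some $x_0\in Z_i$ has
$\rho(x,x_0)<1/4$. Since $x_0$ is $\alpha_i$-tame in $X$, we have
$\|Q(x)-Q(x_0)\|\le\alpha_i$. By Lemma~\ref{lem:norm}, the output is within
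$(13000L^4+1)\alpha_{i^*}$ of $Q(x)$, except with a further probability of $0.005$.
\qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $H=\prod_{i=1}^d[-1/i,1/i]$. Let $Q(x)=Wx$, where the columns of $W$ are the $2^d$
vertices of $H$. Then $W$ maps the $\ell_1$ unit ball onto $H$.

\emph{The packing bound.} The set $Q(B(x,r))$ is a translate of $(r/\epsilon)H$. It
can be cut into
\[
 \prod_{i\le d}\Big\lceil\frac r{2i}\Big\rceil\ \le\ \prod_{i<r/2}\frac ri\ \le\ e^r
\]
boxes of side at most $4/\epsilon$. One box suffices when $r=1$. So
$\pk_\epsilon\le4/\epsilon$.

\emph{The lower bound.} Let $\M$ be $\epsilon$-differentially private, with error at
most $\alpha>0$ everywhere. Draw $x$ with density proportional to
$e^{-\epsilon\|x\|_1}$, and put $V=\M(x)-Wx$.

Write any $v\in H$ as $Wh$ with $\|h\|_1\le1$. Translating $x$ by $h$ changes both its
density and the law of $\M(x)$ by a factor of at most $e^\epsilon$. Hence
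$\Pr(V\in A+v)\ge e^{-2\epsilon}\Pr(V\in A)$ for every event $A$.

Add to $V$ an independent uniform vector in $[-\alpha,\alpha]^d$. The sum has a
density $p$ with $p(w+v)\ge e^{-2\epsilon}p(w)$ for all $w\in\R^d$ and $v\in H$. It
lies in the cube $J=[-2\alpha,2\alpha]^d$ with probability at least $0.99$.

Put $k=\lceil1/\epsilon\rceil$ and $s=k/(2\alpha)$. Let $T$ be the diagonal matrix
with entries $1+s/i$. For $w\in J$ we have $Tw-w\in kH$, and $\epsilon k\le2$.
Therefore
\[
 1\ \ge\ \det T\int_Jp(Tw)\,dw\ \ge\ 0.99\,e^{-4}\det T ,
\]
so $\det T<56$. Since $\prod_{i\le d}(1+1/i)=d+1>56$, this forces $s<1$. Then
$1+s/i\ge(1+1/i)^s$, so $(d+1)^s<56$. It follows that
$\alpha=k/(2s)\ge\ln(d)/(9\epsilon)$. \qed

\end{document}
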